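# A Short Convergence Proof for an Iterative Method for Monotone Inclusions and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Wei, Shen and Agarwal (*Mathematics* 2021, 9, 1504) concerns a perturbed forward–backward algorithm with a main sequence and an auxiliary sequence. One clause of it, that the auxiliary limit solves the monotone inclusions, is false, and we give a counterexample. All its other assertions are proved in three short steps, under a subset of its hypotheses. The false clause becomes true when one more half-space is used in each iteration. One of the original hypotheses forces the space to have dimension at most one. The same estimate gives convergence without it, in any real Hilbert space, under a lower bound on the step sizes.

**Keywords:** monotone inclusions; variational inequality; forward–backward splitting; shrinking projection method; strong convergence

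**MSC:** 47H05; 47H09

## 1. Introduction and Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a non-empty closed convex set $K$.

A monotone operator $A:H\to2^H$ is *maximal monotone* if $I+rA$ is onto for every $r>0$. Its resolvents $(I+rA)^{-1}$ are then non-expansive self-mappings of $H$. A mapping $U:H\to H$ is

- *$\theta$-inversely strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\theta\|Ux-Uy\|^2$,
- *$\vartheta$-strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\vartheta\|x-y\|^2$,
- *$\mu$-strictly pseudo-contractive* if $\langle Ux-Uy,x-y\rangle\le\|x-y\|^2-\mu\|(I-U)x-(I-U)y\|^2$,

for all $x,y\in H$, the constants being positive.

Given maximal monotone operators $A_i$ and $\theta_i$-inversely strongly monotone mappings $B_i$, put
$$S=\{x\in H:\ 0\in A_ix+B_ix\ \text{ for all } i\in\mathbb N\}.$$
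For a contraction $f$, a strongly positive linear operator $F$ and $\eta>0$, we seek $q_0\in S$ with
$$\langle Fq_0-\eta f(q_0),q_0-y\rangle\le0,\qquad\forall y\in S,\tag{1}$$
$$\langle q_0-f(q_0),q_0-y\rangle\le0,\qquad\forall y\in S.\tag{2}$$

In 2006, Marino and Xu [2] solved (1) over the fixed points of one non-expansive mapping $T$ by the iteration
$$x_{n+1}=\lambda_n\eta f(x_n)+(I-\lambda_nF)Tx_n,$$
a relative of Yamada's hybrid steepest descent method [3] (see also [4]). In 2008, Takahashi, Takeuchi and Kubota [5] approximated fixed points by projecting one point onto a decreasing sequence of convex sets. Kimura [6] allowed these projections to be inexact.

In 2021, Wei, Shen and Agarwal [1] studied an algorithm containing both devices. With
$$T_{n,i}=(I+r_{n,i}A_i)^{-1}(I-r_{n,i}B_i),\qquad T_n=\sum_{i=1}^\infty a_iT_{n,i},\qquad W=\sum_{i=1}^\infty c_iW_i,$$
and with data specified in Section 2, it reads
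$$\begin{cases}
x_1,y_1\in H,\qquad C_1=H,\\
u_n=\omega_nx_n+\varepsilon_n,\\
v_n=\beta_nu_n+(1-\beta_n)T_nv_n,\\
z_n=\delta_nf(x_n)+(1-\delta_n)(I-\zeta_nW)T_nv_n,\\
w_n=\alpha_nx_n+(1-\alpha_n)T_nz_n,\\
x_{n+1}=\lambda_n\eta f(x_n)+(I-\lambda_nF)w_n+e_n,\\
C_{n+1}=\{p\in C_n:2\langle\alpha_nx_n+(1-\alpha_n)z_n-w_n,p\rangle\\
\qquad\qquad\qquad\le\alpha_n\|x_n\|^2+(1-\alpha_n)\|z_n\|^2-\|w_n\|^2\},\\
Q_{n+1}=\{p\in C_{n+1}:\|x_1-p\|^2\le\|x_1-P_{C_{n+1}}x_1\|^2+\sigma_{n+1}\},\\
y_{n+1}\in Q_{n+1}.
\end{cases}\tag{3}$$
Put $C=\bigcap_nC_n$. Theorem 1 of [1] asserts that

- **(I)** $x_n\to q_0\in S$, where $q_0$ satisfies (1) and (2);
- **(II)** $y_n\to P_Cx_1$;
- **(III)** the inequalities in (1) and (2) hold for $y=P_Cx_1$;
- **(IV)** $P_Cx_1\in S$.

The proof in [1], the only one we know of, has eleven steps. It rests on thirteen quoted lemmas, among them two convergence theorems for implicit viscosity paths and two results on Mosco convergence.

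**The theorem cannot be proved exactly as printed, because (IV) is false** (Example 1). Our Theorem 1 proves (I)–(III) with no added hypothesis. The proof uses one estimate, (4) below, and the observation that the hypotheses force $q_0=0$. Proposition 1 restores (IV) by a change that leaves $\{x_n\}$ untouched. Theorem 2 treats the midpoint variant. Theorem 3 shows that the estimate also works when the hypotheses forcing $q_0=0$ are replaced by a condition on the step sizes.

We need two standard lemmas, whose short proofs are included.

**Lemma 1** (cf. [7]). *Let $s_n\ge0$, $t_n>0$, $t_n\to0$ and $\sum t_n=\infty$. If $s_{n+1}\le(1-t_n)s_n+t_nb_n$ for large $n$, then $\limsup s_n\le\limsup b_n$.*

**Proof.** If $c>\limsup b_n$, then $(s_{n+1}-c)^+\le(1-t_n)(s_n-c)^+$ for large $n$. Since $\sum t_n=\infty$, it follows that $(s_n-c)^+\to0$. □

**Lemma 2.** *Let $\{a_i\}$ and $\{c_i\}$ be positive sequences with sum $1$.*

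1. *If $S\ne\emptyset$ and $0<r_{n,i}\le2\theta_i$, then $T_{n,i}$ is non-expansive and its fixed points are the zeros of $A_i+B_i$. Moreover, $T_n$ is non-expansive and fixes each point of $S$.*
2. *Let each $W_i$ be $\vartheta_i$-strongly monotone and $\mu_i$-strictly pseudo-contractive, with $\vartheta_i+\mu_i>1$. If $\sum c_iW_ix$ converges for one $x$, then $W$ is defined on $H$ and is $2$-Lipschitz.*

**Proof.** For $0<r\le2\theta_i$,
$$\|(I-rB_i)x-(I-rB_i)y\|^2\le\|x-y\|^2-r(2\theta_i-r)\|B_ix-B_iy\|^2,$$
so $T_{n,i}$ is non-expansive. The equation $T_{n,i}x=x$ says that $-B_ix\in A_ix$. Next,
$$\mu_i\|(I-W_i)x-(I-W_i)y\|^2\le(1-\vartheta_i)\|x-y\|^2,$$
so $I-W_i$ is non-expansive and $W_i$ is $2$-Lipschitz. Finally, a countable convex combination of $L$-Lipschitz mappings that converges at one point converges everywhere and is $L$-Lipschitz. For $T_n$, take that point in $S$. □

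## 2. Strong Convergence Theorems

The following assumptions stand throughout this section.

- **(a)** $A_i$ is maximal monotone, $B_i$ is $\theta_i$-inversely strongly monotone, $0<r_{n,i}\le2\theta_i$, and $S\neq\emptyset$.
- **(b)** $f:H\to H$ is a contraction with constant $k\in(0,1)$, $F$ is bounded and linear with $\langle Fx,x\rangle\ge\xi\|x\|^2$, and $0<\eta<\xi/k$.
- **(c)** $\{a_i\}$, $\{c_i\}$ and $\{W_i\}$ satisfy the hypotheses of Lemma 2.
- **(d)** $\alpha_n,\beta_n,\delta_n,\zeta_n,\omega_n,\lambda_n\in(0,1)$, $e_n,\varepsilon_n\in H$, and $0<\sigma_n\to0$.
- **(e)** $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $\delta_n+\zeta_n+(1-\omega_n)+\|e_n\|+\|\varepsilon_n\|=o(\lambda_n)$.

All of these hold in [1, Theorem 1]. In place of the condition $\sum c_i\|W_i\|<\infty$ imposed there, we ask only that the series for $W$ converge somewhere, without which (3) has no meaning. That theorem also assumes

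- **(P1)** $0\in S$;
- **(P2)** if $\langle f(x)-x,y-x\rangle=0$, then $x=0$ or $y=x$;
- **(P3)** $\langle Fx-\eta f(x)+f(y)-y,x-y\rangle\ge0$ for all $x,y\in H$.

Its remaining hypotheses are $k\le\frac12$, $\eta<\xi/(2k)$, $\alpha_n\to0$, $\beta_n\to0$, and the summability of $\|e_n\|$, $\|\varepsilon_n\|$ and $1-\omega_n$. Neither these nor (P3) are needed in the next theorem.

**Theorem 1.** *Assume (a)–(e), (P1) and (P2). Then algorithm (3) is well defined, and (I), (II) and (III) hold with $q_0=0$.*

**Proof.** By Lemma 2, $v\mapsto\beta_nu_n+(1-\beta_n)T_nv$ is a contraction, so $v_n$ exists and is unique. Put $G=F-\eta f$ and $\gamma=(\xi-\eta k)/2>0$.

**Step 1.** *For each $p\in S$ and all large $n$,*
$$\|x_{n+1}-p+\lambda_nGp\|\le(1-\gamma\lambda_n)\|x_n-p\|+o(\lambda_n).\tag{4}$$

Let $d_n=\|x_n-p\|$. We write $R_n$ for any quantity $\tau_n\lambda_n(1+d_n)$ with $0\le\tau_n\to0$, where $\{\tau_n\}$ may change between occurrences.

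Since $\|v_n-p\|\le\beta_n\|u_n-p\|+(1-\beta_n)\|v_n-p\|$, assumption (e) gives
$$\|T_nv_n-p\|\le\|v_n-p\|\le\|u_n-p\|\le d_n+R_n.\tag{5}$$
As $f$ and $W$ are Lipschitz, the vectors $f(x_n)$, $T_nv_n$ and $WT_nv_n$ are $O(1+d_n)$. Hence
$$\|z_n-T_nv_n\|\le\delta_n\|f(x_n)-T_nv_n\|+\zeta_n\|WT_nv_n\|\le R_n,\tag{6}$$
and so
$$\|w_n-p\|\le\alpha_nd_n+(1-\alpha_n)\|z_n-p\|\le d_n+R_n.$$
Now
$$x_{n+1}-p+\lambda_nGp=(I-\lambda_nF)(w_n-p)+\lambda_n\eta\,(f(x_n)-f(p))+e_n,$$
and
$$\|I-\lambda_nF\|\le(1-2\xi\lambda_n+\lambda_n^2\|F\|^2)^{1/2}\le1-\xi\lambda_n+\tfrac12\lambda_n^2\|F\|^2.$$
The left side of (4) is therefore at most $(1-2\gamma\lambda_n)d_n+R_n$. This gives (4) as soon as $\tau_n\le\gamma$.

**Step 2.** *The sequence $\{y_n\}$ is well defined and (II) holds.*

The sets $C_n$ are closed, convex and decreasing. The inequality defining $C_{n+1}$ is the expanded form of
$$\|w_n-p\|^2\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|z_n-p\|^2,$$
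which holds for $p\in S$ by convexity of $\|\cdot\|^2$. Thus $S\subset C$, and $Q_{n+1}$ is non-empty because it contains $P_{C_{n+1}}x_1$.

Let $y^*=P_Cx_1$. For $n\ge2$ we have $y_n\in C_n$ and $\|y_n-x_1\|^2\le\|y^*-x_1\|^2+\sigma_n$. So $\{y_n\}$ is bounded, and each of its weak cluster points lies in $C$ and is no farther from $x_1$ than $y^*$ is. Hence $y_n\rightharpoonup y^*$, and
$$\|y_n-y^*\|^2\le\sigma_n-2\langle y_n-y^*,y^*-x_1\rangle\to0.$$

**Step 3.** *(I) and (III) hold with $q_0=0$.*

Apply (P2) to the fixed point $x$ of $f$ and any $y\ne x$. It gives $x=0$, so $f(0)=0$ and $G0=0$. For $q_0=0$, the left sides of (1) and (2) therefore vanish for every $y\in H$. By (P1) we may take $p=0$ in (4):
$$\|x_{n+1}\|\le(1-\gamma\lambda_n)\|x_n\|+o(\lambda_n).$$
Lemma 1 yields $x_n\to0$. □

Steps 1 and 2 use only (a)–(e). Step 2 is the usual Hilbert space argument for projections onto nested sets; compare [6,8].

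**Example 1** (assertion (IV) is false). Let $H=\mathbb R$ and
$$A_i=0,\quad B_i=W_i=F=I,\quad f=0,\quad \theta_i=r_{n,i}=\xi=1,\quad k=\eta=\tfrac12,\quad\vartheta_i=\mu_i=\tfrac34.$$
Take $a_i=c_i=2^{-i}$, $e_n=\varepsilon_n=0$, $x_1=1$, and
$$\alpha_n=\beta_n=\sigma_n=\lambda_n=\frac1{n+1},\qquad\delta_n=\zeta_n=1-\omega_n=\lambda_n^2.$$
Every hypothesis of [1, Theorem 1] holds. In particular, (P2) says that $x(y-x)=0$ implies $x=0$ or $y=x$, and (P3) says that $(x-y)^2\ge0$.

Here $S=\{0\}$ and $T_n=0$, so $z_n=0$ and $w_n=\alpha_nx_n$. The inequality defining $C_{n+1}$ becomes $0\le\alpha_n(1-\alpha_n)x_n^2$, which holds for all $p$. Hence $C=\mathbb R$ and $P_Cx_1=1\notin S$.

The failure occurs because the sets $C_n$ never test the points $y_n$. Adding a half-space of the type used in [5,6] repairs this. We use the inequality
$$\sum_{i=1}^\infty a_i\|x-T_{n,i}x\|^2\le2\langle x-T_nx,x-p\rangle,\qquad x\in H,\ p\in S,\tag{7}$$
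obtained by expanding $\|T_{n,i}x-p\|^2\le\|x-p\|^2$ and averaging over $i$. It shows that the fixed point set of $T_n$ is exactly $S$, which is a case of a lemma of Bruck [9].

**Proposition 1.** *Assume (a)–(e), and add the constraint $\|T_1y_n-p\|\le\|y_n-p\|$ to the definition of $C_{n+1}$. Then $\{x_n\}$ is unchanged and $y_n\to P_Cx_1=P_Sx_1$. If (P1) and (P2) also hold, the modified algorithm satisfies all of (I)–(IV).*

**Proof.** The new sets are still closed, convex and decreasing, and they contain $S$. Step 2 gives $y_n\to y^*=P_Cx_1$. Since $y^*\in C_{n+1}$, we have $\|T_1y_n-y^*\|\le\|y_n-y^*\|\to0$. Thus $T_1y^*=y^*$, and $y^*\in S$ by (7). As $S\subset C$, it follows that $y^*=P_Sx_1$. Step 3 is unaffected. □

The midpoint algorithm of [1, Theorem 2] is obtained from (3) by replacing $T_nv_n$ with $T_n\bar v_n$ and $T_nz_n$ with $T_n\bar z_n$, where $\bar v_n=(u_n+v_n)/2$ and $\bar z_n=(u_n+z_n)/2$.

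**Theorem 2.** *Assume (a)–(e), (P1) and (P2). For the midpoint algorithm, $\{x_n\}$ is well defined and (I) holds with $q_0=0$. Assertions (II) and (III) hold whenever $C\ne\emptyset$. This is always so if $z_n$ is also replaced with $\bar z_n$ in the definition of $C_{n+1}$.*

**Proof.** Again $v_n$ is the fixed point of a contraction. For $p\in S$,
$$\|v_n-p\|\le\beta_n\|u_n-p\|+\tfrac{1-\beta_n}{2}\big(\|u_n-p\|+\|v_n-p\|\big),$$
so $\|v_n-p\|\le\|u_n-p\|$. As in (5) and (6), the points $\bar v_n$, $z_n$, $\bar z_n$ and $w_n$, taken in this order, lie within $d_n+R_n$ of $p$. Thus (4) holds and Step 3 applies. The convergence argument in Step 2 needs only $C\ne\emptyset$. After the stated replacement, convexity gives $S\subset C$. □

Hypothesis (P2) is very restrictive. If $\dim H\ge2$ and $x\ne0$, one can choose $y\ne x$ with $y-x\perp f(x)-x$, so (P2) fails. The next theorem does without (P1) and (P2). Its proof uses the fact that $v_n$ is the value at $u_n$ of a resolvent of $I-T_n$ whose parameter tends to infinity. Such a parameter makes the residual small, as in the proximal methods of Kamimura and Takahashi [10] and Xu [7].

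**Theorem 3.** *Assume (a)–(e), $\alpha_n\to0$, and*
$$\lim_{n\to\infty}\beta_n/r_{n,i}^2=0\quad\text{for each }i.\tag{8}$$
*Then the sequences in (3) satisfy $y_n\to P_Cx_1$ and $x_n\to q_0$, where $q_0$ is the unique solution of (1) in $S$. If (P3) holds, then $q_0$ also solves (2).*

Condition (8) holds, for instance, if $\beta_n\to0$ and $\inf_nr_{n,i}>0$ for each $i$.

**Proof.** Step 2 of Theorem 1 deals with $\{y_n\}$. The set $S$ is closed and convex, being an intersection of fixed point sets of non-expansive mappings. Since $G$ is Lipschitz and $2\gamma$-strongly monotone, $P_S(I-tG)$ is a contraction for small $t>0$. Its fixed point $q_0$ is the unique solution of (1).

Let $d_n=\|x_n-q_0\|$. By (4),
$$d_{n+1}\le(1-\gamma\lambda_n)d_n+\lambda_n(\|Gq_0\|+o(1)).$$
By Lemma 1, $\{x_n\}$ is bounded, and hence so are $u_n$, $v_n$, $z_n$, $w_n$, $T_nv_n$ and $T_nz_n$. By (8), $\beta_n\to0$. From (3) and (6),
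$$v_n-T_nv_n=O(\beta_n),\qquad z_n-T_nv_n\to0,\qquad w_n-T_nz_n\to0,\qquad x_{n+1}-w_n\to0.$$
Since $T_n$ is non-expansive, these relations give $x_{n+1}-v_n\to0$.

Fix $i$, and write $r=r_{n,i}$, $\rho=r_{1,i}$ and $h_n=T_{n,i}v_n$. By (7) and (8), $\|v_n-h_n\|=O(\sqrt{\beta_n})=o(r)$. Since $(v_n-h_n)/r-B_iv_n\in A_ih_n$,
$$h_n=(I+\rho A_i)^{-1}\big(h_n+\tfrac\rho r(v_n-h_n)-\rho B_iv_n\big).$$
Comparing this with $T_{1,i}v_n=(I+\rho A_i)^{-1}(v_n-\rho B_iv_n)$, we get
$$\|v_n-T_{1,i}v_n\|\le\big(2+\tfrac\rho r\big)\|v_n-h_n\|\to0.$$
Suppose $v_n\rightharpoonup v$ along a subsequence. Along it, the classical demiclosedness computation gives
$$\|v-T_{1,i}v\|^2=\|v_n-T_{1,i}v\|^2-\|v_n-v\|^2+o(1)\le o(1).$$
As $i$ was arbitrary, $v\in S$. Thus every weak cluster point of $\{x_n\}$ lies in $S$, and (1) implies $\liminf\langle Gq_0,x_{n+1}-q_0\rangle\ge0$. Squaring (4) gives
$$d_{n+1}^2\le(1-\gamma\lambda_n)d_n^2-2\lambda_n\langle Gq_0,x_{n+1}-q_0\rangle+o(\lambda_n),$$
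so $d_n\to0$ by Lemma 1.

Finally, put $y=x-th$ in (P3), divide by $t>0$, and let $t\to0$. Then $\langle Gx+f(x)-x,h\rangle\ge0$ for all $x,h\in H$. Hence $G=I-f$, and (2) is the same inequality as (1). □

**Remark 1.** Condition (8) cannot simply be omitted from Theorem 3. In Example 1, take instead $f\equiv1$, $k=\frac14$, $\eta=1$ and $r_{n,i}=\beta_n\lambda_n^2$. All hypotheses of [1, Theorem 1] except (P2) hold. Now $T_n=(1-\beta_n\lambda_n^2)I$ and $v_n=u_n/(1+(1-\beta_n)\lambda_n^2)$, so $|w_n-x_n|=O(\lambda_n^2)(1+|x_n|)$. Since $x_{n+1}-1=(1-\lambda_n)(w_n-1)$, Lemma 1 gives $x_n\to1\notin S$.

**Remark 2.** Example 1 also disproves (IV) for the midpoint algorithm, since $T_n=0$ there. Moreover, the proviso $C\ne\emptyset$ in Theorem 2 is needed. Modify Example 1 by taking $B_i=0$, $x_1=0$, $\varepsilon_1=1$, $\varepsilon_2=-1$, and $\alpha_n=\delta_n=\zeta_n=\frac12$ for $n=1,2$. Choose $e_1$ so that $x_2=0$. For $n=1,2$, the midpoint algorithm gives $v_n=u_n=\varepsilon_n$, $z_n=\varepsilon_n/4$ and $w_n=5\varepsilon_n/16$. The inequality defining $C_{n+1}$ becomes $\varepsilon_np\ge17/96$, so $C_3=\emptyset$.

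## 3. Applications

In [1, Section 3], a capillarity system is written in $H=L^2(\Omega)$ as
$$g_i\in u+A_iu,\qquad i\in\mathbb N,\tag{9}$$
with $g_i\in H$ and $A_i$ maximal monotone. Hypothesis (P2) cannot hold in this space, so [1, Theorem 1] does not apply there. Theorem 3 does.

**Theorem 4.** *Suppose that (9) has a solution $u^*$. Put $B_iu=u-g_i$ and $\theta_i=1$, and assume (a)–(e), $\alpha_n\to0$ and (8). Then the sequence $\{x_n\}$ in (3) converges strongly to $u^*$.*

**Proof.** Each $I+A_i$ is strongly monotone, so $S=\{u^*\}$. Apply Theorem 3. □

## 4. Conclusions

Assertions (I)–(III) of [1, Theorem 1] follow from estimate (4), a scalar recursion and an elementary argument about nested convex sets. Assertion (IV) is false for algorithm (3) and true after one half-space is added per iteration. When $\alpha_n\to0$ and (8) holds, the same estimate gives convergence of $\{x_n\}$ to the solution of (1) in every real Hilbert space.
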